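# A SHORT PROOF OF THE ALMOST COMPLETE RATE OF THE CONDITIONAL DISTRIBUTION ESTIMATOR FOR QUASI-ASSOCIATED FUNCTIONAL DATA, UNDER A SMALL BALL REGULARITY CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract:** This note gives an elementary proof of the pointwise almost complete convergence rate stated by Hamri, Dib, and Rabhi (2022) for the kernel estimator of a conditional distribution function. The data are quasi-associated with exponentially decaying covariances, and the regressor takes values in a Hilbert space. The cumulant-based exponential inequality behind the original proof is replaced by one application of $\log(1+v)\le v$. The proof uses the original assumptions and a regularity condition on the kernel weights and small ball probabilities, which is weaker than what the original argument uses tacitly. A counterexample shows that the statement is false if either part of this condition is omitted.

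**Keywords:** conditional distribution function, quasi-association, almost complete convergence, small ball probability.

## 1. Introduction

Ferraty, Laksaci, and Vieu (2006) obtained almost complete rates for kernel estimators of a conditional distribution from independent functional data. Quasi-association is due to Bulinski and Suquet (2001) and was carried over to Hilbert spaces by Douge (2010). Under this dependence, Douge (2018) and Daoudi and Mechab (2019) studied asymptotic normality, and Bouzebda, Laksaci, and Mohammedi (2022) treated single index regression. Hamri, Dib, and Rabhi (2022, Theorem 4.1) stated that the conditional distribution estimator keeps its independent-data rate. Their proof handles the numerator and the denominator separately and bounds covariances of products of every order. It then applies the Bernstein-type inequality of Kallabis and Neumann (2006), which rests on cumulant estimates.

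The proof below treats a single sum, uses two moments of its blocks, and quotes no concentration inequality. Its main idea is to run Chernoff's argument with $\log(1+e^s)$ in place of $e^s$. The past then enters each step through a bounded Lipschitz function, which is exactly what quasi-association controls.

One correction is unavoidable. Under the printed assumptions (H1)-(H7) alone, the theorem is false (Proposition 4.1). We prove its full conclusion after adding a condition (H8), which follows from two properties that the original proof uses without listing them (Remark 3.1). The counterexample plays no part in the proof of the theorem.

Several ingredients are borrowed. Clearing the denominator of a ratio is the device of Fieller (1954). Odd and even blocks go back to Bernstein. They were applied to associated variables by Ioannides and Roussas (1999), Oliveira (2005), and Xing, Yang, and Liu (2008), who work with the Laplace transform and obtain slower rates than for independent data. Telescoping a smooth test function is Lindeberg's idea; see Dedecker, Merlevède, and Rio (2023) for deviation bounds in this spirit. The one-step bound on the logarithm is familiar from the analysis of exponential weights (Cesa-Bianchi and Lugosi, 2006). We know of no earlier statement of Lemma 5.1.

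## 2. The model

Let $\mathcal H$ be a separable real Hilbert space with a fixed orthonormal basis. Put $d(x,z)=\|x-z\|$, and let $B(x,h)$ be the open ball. The pairs $Z_i=(X_i,Y_i)$, $i\ge1$, all have the law of $(X,Y)\in\mathcal H\times\mathbb R$. Fix $x\in\mathcal H$ and $y\in\mathbb R$. The estimator of $F^x(y)=\mathbb P(Y\le y\mid X=x)$ is

$$\hat F^x(y)=\frac{\sum_{i=1}^nK_iH_i}{\sum_{i=1}^nK_i},\qquad K_i=K\Big(\frac{d(x,X_i)}{h_K}\Big),\qquad H_i=H\Big(\frac{y-Y_i}{h_H}\Big),$$

with any convention when the denominator vanishes. Multiplying $K$ by a positive constant changes nothing, so we take $K\le1$. Write

$$\phi_x(h)=\mathbb P(X\in B(x,h)),\qquad \phi=\phi_x(h_K),\qquad t=\sqrt{\frac{\log n}{n\phi}}.$$

As usual, $T_n=O_{a.co}(u_n)$ means that $\sum_n\mathbb P(|T_n|>\eta u_n)<\infty$ for some $\eta>0$. The letters $c,C$ denote positive constants that may change from line to line.

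## 3. Assumptions

Let $X_i^k$ be the coordinates of $X_i$, and put $X_i^0=Y_i$.

**Definition 3.1.** The sequence $(Z_i)$ is quasi-associated if, for every $p$, all finite disjoint sets $I,J$, and all bounded functions $f,g$ that are Lipschitz for the $\ell^1$ norm,

$$\big|\mathrm{Cov}\big(f((X_i^k)_{i\in I,\,0\le k\le p}),\,g((X_j^l)_{j\in J,\,0\le l\le p})\big)\big|\le \mathrm{Lip}(f)\mathrm{Lip}(g)\sum_{i\in I,\,j\in J}\ \sum_{k,l=0}^p|\mathrm{Cov}(X_i^k,X_j^l)|.$$

Set $\lambda_{ij}=\sum_{k,l\ge0}|\mathrm{Cov}(X_i^k,X_j^l)|$ and $\lambda_m=\sup_i\sum_{j:|i-j|\ge m}\lambda_{ij}$. If $f,g$ are bounded and Lipschitz for the norm $\sum_i(\|x_i\|+|y_i|)$, then

$$\big|\mathrm{Cov}\big(f(Z_i,i\in I),\,g(Z_j,j\in J)\big)\big|\le\mathrm{Lip}(f)\mathrm{Lip}(g)\sum_{i\in I,\,j\in J}\lambda_{ij}.\tag{1}$$

Indeed, project each $X_i$ on its first $p$ coordinates, bound the Euclidean norm by the $\ell^1$ norm, and let $p\to\infty$ by dominated convergence.

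The first seven assumptions are those of Hamri et al. (2022).

**(H1)** $\phi_x(h)>0$ for $h>0$, and $\phi_x(sh)/\phi_x(h)$ has a limit as $h\to0$ for each $s\in[0,1]$.

**(H2)** There are $b_1,b_2>0$ such that, for $x_1,x_2$ near $x$ and $y_1,y_2$ near $y$,
$$|F^{x_1}(y_1)-F^{x_2}(y_2)|\le C\big(d(x_1,x_2)^{b_1}+|y_1-y_2|^{b_2}\big).$$

**(H3)** $H$ is a Lipschitz distribution function with $\int H'^2<\infty$ and $\int|v|^{b_2}H'(v)\,dv<\infty$.

**(H4)** $K$ is Lipschitz on $[0,1]$, and $c\,\mathbb 1_{[0,1]}\le K\le\mathbb 1_{[0,1]}$.

**(H5)** $(Z_i)$ is quasi-associated, and $\lambda_m\le Ce^{-\alpha m}$ for some $\alpha>0$.

**(H6)** $\sup_{i\ne j}\mathbb P\big(X_i\in B(x,h_K),\,X_j\in B(x,h_K)\big)=O(\phi^2)$.

**(H7)** $h_K\to0$, $h_H\to0$, $(h_K^{b_1}+h_H^{b_2})\sqrt{n\phi}\to0$, and $\log^5n/(nh_H^j\phi)\to0$ for $j=0,1$.

The original (H2) refers to an unspecified set of responses, and the original bias calculation applies it on the whole line. We need it only near $y$. The additional assumption is as follows.

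**(H8)** There is $A\ge1$ such that, for all large $n$:

- **(a)** some function $\kappa_n:\mathcal H\to[0,1]$ vanishing outside $B(x,h_K)$ satisfies $\mathrm{Lip}(\kappa_n)\le n^A$ and $\mathbb P(\kappa_n(X_1)\ne K_1)\le n^{-3}$;
- **(b)** $\phi\log n\le A$.

**Remark 3.1.** The original proof uses more than (H8). First, its bound on $\mathrm{Lip}(\chi)$ treats $z\mapsto K(d(x,z)/h_K)$ as $C/h_K$-Lipschitz on all of $\mathcal H$, although (H4) forces a jump. Second, its interpolation between its displays (2) and (3) needs $h_K^{-2\gamma}\phi^{2(1-\gamma)}=O(\phi)$ for some $\gamma\in(0,1)$. This forces

$$\phi=O(h_K^a)\quad\text{for some }a>0,\tag{2}$$

a condition that Douge (2018) assumes explicitly. From (2) and (H7) we get $h_K\ge cn^{-1/a}$ and $n\phi^{1+2b_1/a}\to0$. The two tacit properties therefore give (H8), with $\kappa_n$ equal to the weight function itself. Our proof uses (H4) only through $0\le K\le\mathbb 1_{[0,1]}$ and $\mathbb EK_1\ge c\phi$, so it also covers continuous kernels with these properties.

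**Remark 3.2.** If $\phi_x$ is Hölder continuous, of any order $a>0$, on some interval $[0,h_0]$, then (H8) holds for every kernel and bandwidth allowed by (H4) and (H7). Indeed, (2) holds, which gives (b) and $h_K\ge cn^{-1/a}$. For (a), put $\delta=n^{-1-3/a}$ and

$$\kappa_n(z)=K\big(d(x,z)/h_K\big)\min\{1,\,(h_K-d(x,z))_+/\delta\}.$$

Then $\mathrm{Lip}(\kappa_n)\le C/h_K+1/\delta$, and $\mathbb P(\kappa_n(X_1)\ne K_1)\le C\delta^a\le n^{-3}$ for large $n$.

## 4. Main results

**Theorem 4.1.** Under (H1)-(H8),

$$\hat F^x(y)-F^x(y)=O\big(h_K^{b_1}+h_H^{b_2}\big)+O_{a.co}\left(\sqrt{\frac{\log n}{n\phi_x(h_K)}}\right).$$

**Proof of Theorem 4.1.** Let $\varepsilon=\eta\,(h_K^{b_1}+h_H^{b_2}+t)$, where $\eta$ is a constant. If $\sum_iK_i=0$ or $|\hat F^x(y)-F^x(y)|\ge\varepsilon$, then for one of the two signs

$$\sum_{i=1}^nK_i\big(\pm(H_i-F^x(y))-\varepsilon\big)\ge0.$$

By (H8a), outside an event of probability at most $n^{-2}$ this sum equals $\sum_{i=1}^nW_i$, where

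$$W_i=\kappa_n(X_i)\big(\pm(H_i-F^x(y))-\varepsilon\big).$$

Since $\sum n^{-2}<\infty$, the next lemma completes the proof. ∎

**Lemma 4.1.** Under (H1)-(H8), if $\eta$ is large enough, then $\mathbb P(\sum_{i=1}^nW_i\ge0)=O(n^{-2})$ for either sign.

Neither part of (H8) can be deleted from the theorem.

**Proposition 4.1.** There are a strictly stationary sequence with $\mathcal H=\mathbb R$, kernels $K,H$, and two choices of bandwidths for which (H1)-(H7) hold and the conclusion of Theorem 4.1 fails. The first choice satisfies (H8a), and the second satisfies (H8b).

## 5. Proof of technical lemmas

We begin with an inequality that needs no assumption on dependence. The function $\sigma(s)=e^s/(1+e^s)$ is $1$-Lipschitz and takes values in $[0,1]$.

**Lemma 5.1.** Let $U_1,\dots,U_q$ be bounded random variables with $\mathbb Ee^{U_j}\le1$. Put $S_0=0$ and $S_j=U_1+\dots+U_j$. For every real $u$,

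$$(\log2)\,\mathbb P(S_q\ge u)\le e^{-u}+\sum_{j=1}^q\mathrm{Cov}\big(\sigma(S_{j-1}-u),\,e^{U_j}\big).$$

**Proof of Lemma 5.1.** The function $\Psi(s)=\log(1+e^s)$ satisfies

$$\Psi(s+v)-\Psi(s)=\log\big(1+\sigma(s)(e^v-1)\big)\le\sigma(s)(e^v-1).$$

Take $s=S_{j-1}-u$ and $v=U_j$. Since $\sigma\ge0$ and $\mathbb Ee^{U_j}\le1$, the expectation of the right side is at most the $j$th covariance. Sum over $j$, and use $\Psi(-u)\le e^{-u}$ and $\Psi\ge(\log2)\mathbb 1_{[0,\infty)}$. ∎

**Proof of Lemma 4.1.** The constants below do not depend on $\eta$, and $n$ is taken large after $\eta$ is fixed. By (H7), $t\log n\to0$, $n\phi\to\infty$, $h_H^{-1}\le n$ and $\varepsilon\le1$. Hence $|W_i|\le2\,\mathbb 1_{B(x,h_K)}(X_i)$, and $W_i$ is a $Cn^A$-Lipschitz function of $Z_i$.

*The mean.* Let $\tau$ have distribution function $H$ and be independent of the data. Then

$$\mathbb E[H_i\mid X_i]=\mathbb P(Y_i\le y-h_H\tau\mid X_i)=\int F^{X_i}(y-h_Hv)H'(v)\,dv.$$

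As distribution functions are bounded, (H2) with $y_2=y$ extends to every real $y_1$ after enlarging $C$. By (H3), therefore,

$$|\mathbb E[H_i\mid X_i]-F^x(y)|\le C_0(h_K^{b_1}+h_H^{b_2})\quad\text{when }X_i\in B(x,h_K).$$

Also $\mathbb E\kappa_n(X_i)\ge\mathbb EK_i-n^{-3}\ge c_0\phi$. So for $\eta\ge C_0$,

$$\mathbb EW_i\le-c_0\eta\,t\phi.\tag{3}$$

*One block.* Cut $\{1,\dots,n\}$ into consecutive blocks of length $m=\lceil\alpha^{-1}(2A+4)\log n\rceil$, the last possibly shorter. For a block $I$, put $W_I=\sum_{i\in I}W_i$. By (H6) and (H8b),

$$\mathbb EW_I^2\le4|I|\phi+C|I|m\phi^2\le C_1|I|\phi.\tag{4}$$

Fix $\eta\ge\max\{C_0,(C_1+4)/c_0\}$. We have $|tW_I|\le2tm\to0$, and $e^v\le1+v+v^2$ for $|v|\le1$. Thus (3) and (4) give

$$\mathbb Ee^{tW_I}\le1-4|I|t^2\phi\le\exp\big(-4|I|\,n^{-1}\log n\big).$$

In other words, $U_I=tW_I+4|I|\,n^{-1}\log n$ satisfies $\mathbb Ee^{U_I}\le1$. Moreover, $|U_I|\le1$.

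*All blocks.* If $\sum_iW_i\ge0$, then $\sum_IU_I\ge4\log n$. Hence either the odd-numbered or the even-numbered blocks contribute at least $u=2\log n$. Apply Lemma 5.1 to each of these two families.

The variables $\sigma(S_{j-1}-u)$ and $e^{U_j}$ are bounded $Cn^A$-Lipschitz functions of two groups of observations that are separated by a full block. By (1) and (H5), their covariance is at most

$$Cn^{2A}\cdot n\lambda_m\le Cn^{2A+1}e^{-\alpha m}\le Cn^{-3}.$$

There are at most $n$ such terms, so

$$\mathbb P\Big(\sum_{i=1}^nW_i\ge0\Big)\le\frac2{\log2}\big(n^{-2}+Cn^{-2}\big).\qquad∎$$

Theorem 4.1 is now proved. The rest of this section concerns only the counterexample.

**Proof of Proposition 4.1.**

*The sequence.* Take the following variables, all mutually independent, for $i,l\ge1$:

- $Y_i$ uniform on $[-1,1]$, and $\zeta_i$ uniform on $\{0,1\}$;
- $N_i$ with $\mathbb P(N_i=l)=\pi_l=1/(l(l+1))$;
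- $V_i^l$ Bernoulli with mean $p_l=1-2^{-1/l^4}$.

Write $V$ for the array $(V_i^l)$. The variable $\xi_i^l=\max(V_i^l,\dots,V_{i+l^4-1}^l)$ is uniform on $\{0,1\}$. Define

$$D_i=\begin{cases}\xi_i^{N_i}&\text{if }Y_i<0,\\ \zeta_i&\text{if }Y_i\ge0,\end{cases}\qquad X_i=(1+2D_i)\,4^{-N_i^4}.$$

The sequence $(Z_i)$ is strictly stationary, and its terms are independent given $V$. Let $x=y=0$ and $K=\mathbb 1_{[0,1]}$, and let $H$ be the standard normal distribution function. Put

$$h_H=n^{-1/2},\qquad h_K=2\cdot4^{-k^4},\qquad\text{where }k=\lceil(\log n)^{1/4}\rceil\ \text{ or }\ k=\lceil\log n\rceil.$$

Then $K_i=\mathbb 1\{N_i>k\}+\mathbb 1\{N_i=k,\,D_i=0\}$, and $1/(k+1)\le\phi\le1/k$.

The second choice of $k$ satisfies (H8b). For the first, $1/h_K$ is bounded by a power of $n$. Since $X$ never lies in $(h_K/2,h_K]$, (H8a) holds with $\kappa_n(z)=\min\{1,2(1-|z|/h_K)_+\}$.

*The assumptions.* For fixed $s\in(0,1]$, the interval $[sh,h)$ contains a bounded number of values of $X$. A value with index $l$ has mass $\pi_l/2\le\phi_x(h)/l$, and $l\to\infty$ as $h\to0$. So $\phi_x(sh)/\phi_x(h)\to1$, which gives (H1).

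The variable $D_i$ is independent of $(N_i,Y_i)$. Hence $X_i$ is independent of $Y_i$, (H2) holds with $b_1=b_2=1$, and $F^x(y)=1/2$. Conditions (H3) and (H4) are clear. Condition (H6) follows from $\mathbb P(N_i\ge k,N_j\ge k)=k^{-2}$, and (H7) follows from $h_K\le2/n$ and $k\le1+\log n$, $k\to\infty$.

For (H5) we use the domination argument of Newman (1980) and the inequality of Harris (1960). The latter says that two bounded coordinatewise nondecreasing functions of independent Bernoulli variables have nonnegative covariance. It extends from finite to countable families by martingale convergence.

Let $f,g$ be bounded Lipschitz functions of $(Z_i)_{i\in I}$ and $(Z_j)_{j\in J}$, with $I,J$ finite and disjoint. Put $\bar f=\mathbb E[f\mid V]$ and $f^*=\mathrm{Lip}(f)\sum_{i\in I}\mathbb E[X_i\mid V]$, and define $\bar g,g^*$ in the same way. Each $X_i$ is nondecreasing in $V$, and $Y_i$ does not involve $V$. So $f^*\pm\bar f$ and $g^*\pm\bar g$ are nondecreasing in $V$. Adding in pairs the four resulting Harris inequalities gives

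$$|\mathrm{Cov}(f,g)|=|\mathrm{Cov}(\bar f,\bar g)|\le\mathrm{Cov}(f^*,g^*)=\mathrm{Lip}(f)\mathrm{Lip}(g)\sum_{i\in I,\,j\in J}\mathrm{Cov}(X_i,X_j).$$

This is quasi-association. For $i\ne j$, the variable $Y_j$ is independent of $Z_i$, and $\xi_i^l,\xi_j^l$ are independent when $l^4\le|i-j|$. Therefore

$$\lambda_{ij}=\sum_{l:\,l^4>|i-j|}\pi_l^2\,16^{-l^4}\,\mathrm{Cov}(\xi_i^l,\xi_j^l)\le16^{-|i-j|},$$

and (H5) holds.

*Failure of the rate.* We use the classical change of measure for lower bounds. Let $n$ be large, and put

$$L=k^4,\qquad\theta=k^2\sqrt{\frac{\log n}{2n}}<1,\qquad\rho=\frac{p_k}{1-p_k}=2^{1/L}-1\in\Big[\frac{\log2}L,\frac1L\Big].$$

Let $\mathbb Q$ be the law obtained by changing the means of $V_1^k,\dots,V_{n+L-1}^k$ to $(1-\theta)p_k$. Then

$$\mathbb E\big[(d\mathbb Q/d\mathbb P)^2\big]=(1+\theta^2\rho)^{n+L-1}\le e^{2n\theta^2/L}=n.$$

By the Cauchy-Schwarz inequality, $\mathbb P(E)\ge\mathbb Q(E)^2/n$ for every event $E$.

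Let $T=\sum_{i=1}^nK_i(H_i-\frac12)$ and $\mu_n=\mathbb E[(H_1-\frac12)\mathbb 1\{Y_1<0\}]$, so that $\mu_n\to\frac14$. Since $H_i-\frac12$ is an odd function of $Y_i$, under either law

$$\mathbb E\big[K_i(H_i-\tfrac12)\mid V\big]=\pi_k\mu_n\big(\tfrac12-\xi_i^k\big).$$

For $i\le n$ we have $\mathbb Q(\xi_i^k=0)=\frac12(1+\theta\rho)^L\ge\frac12(1+\theta\log2)$. It follows that

$$\mathbb E_{\mathbb Q}T\ge c\sqrt{n\log n},\qquad\mathrm{Var}_{\mathbb Q}T\le\frac nk+2nL\pi_k^2\le3n,\qquad\mathbb E_{\mathbb Q}\sum_{i=1}^nK_i\le\frac nk.$$

By the Chebyshev and Markov inequalities, the event

$$E=\Big\{T\ge\tfrac c2\sqrt{n\log n},\ \ \sum_{i=1}^nK_i\le\frac{2n}k\Big\}$$

has $\mathbb Q(E)\ge1/3$ for large $n$. Hence $\mathbb P(E)\ge1/(9n)$. On $E$,

$$\hat F^x(y)-F^x(y)\ge\frac c4\,k\sqrt{\frac{\log n}n}\ge\frac c8\sqrt k\;t.$$

Now $k\to\infty$, $h_K+h_H=o(t)$ by (H7), and $\sum1/n=\infty$. So the conclusion of Theorem 4.1 fails. ∎

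## 6. Conclusion

Under (H1)-(H8), the kernel estimator of the conditional distribution function has the same almost complete rate as for independent observations. The proof needs only a bias bound, a second moment bound for one block, and Lemma 5.1. Condition (H8) is weaker than what the original argument uses, and it holds whenever the small ball function is Hölder continuous near zero. The theorem becomes false if either of its parts is removed.

## References

Bouzebda, S., Laksaci, A., and Mohammedi, M. (2022). Single index regression model for functional quasi-associated time series data. *REVSTAT*, *20*(5), 605-631.

Bulinski, A., and Suquet, C. (2001). Normal approximation for quasi-associated random fields. *Statist. Probab. Lett.*, *54*, 215-226.

Cesa-Bianchi, N., and Lugosi, G. (2006). *Prediction, learning, and games*. Cambridge University Press.

Daoudi, H., and Mechab, B. (2019). Asymptotic normality of the kernel estimate of conditional distribution function for the quasi-associated data. *Pakistan Journal of Statistics and Operation Research*, *15*(4), 999-1015.

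Dedecker, J., Merlevède, F., and Rio, E. (2023). *Deviation inequalities for dependent sequences with applications to strong approximations*. arXiv:2307.02255.

Douge, L. (2010). Théorèmes limites pour des variables quasi-associées hilbertiennes. *Ann. I.S.U.P.*, *54*, 51-60.

Douge, L. (2018). *Nonparametric regression estimation for quasi-associated Hilbertian processes*. arXiv:1805.02422.

Ferraty, F., Laksaci, A., and Vieu, P. (2006). Estimating some characteristics of the conditional distribution in nonparametric functional models. *Stat. Inference Stoch. Process.*, *9*, 47-76.

Fieller, E. C. (1954). Some problems in interval estimation. *J. Roy. Statist. Soc. Ser. B*, *16*, 175-185.

Hamri, M. M., Dib, A., and Rabhi, A. (2022). Asymptotic properties of the estimator of the conditional distribution for associated functional data. *Econometrics. Ekonometria. Advances in Applied Data Analysis*, *26*(3). doi: 10.15611/eada.2022.3.02

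Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.*, *56*, 13-20.

Ioannides, D. A., and Roussas, G. G. (1999). Exponential inequality for associated random variables. *Statist. Probab. Lett.*, *42*, 423-431.

Kallabis, R. S., and Neumann, M. H. (2006). An exponential inequality under weak dependence. *Bernoulli*, *12*(2), 333-350.

Newman, C. M. (1980). Normal fluctuations and the FKG inequalities. *Comm. Math. Phys.*, *74*, 119-128.

Oliveira, P. E. (2005). An exponential inequality for associated variables. *Statist. Probab. Lett.*, *73*, 189-197.

Xing, G., Yang, S., and Liu, A. (2008). Exponential inequalities for positively associated random variables and applications. *J. Inequal. Appl.*, *2008*, Article 385362.
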